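# Quantum-Inspired Support Vector Machine: A Short Proof by Transposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares support vector machine (LS-SVM) is a classifier obtained by solving a linear system. Ding, Bao and Huang showed that, for low-rank and well-conditioned data, a classical algorithm with sampling access can evaluate this classifier in time polylogarithmic in the size of the data. We give a short proof of their guarantee, with the same input model, error and success probability, and within their running time. We keep their sampling of columns and rows, and then evaluate the LS-SVM of the sampled submatrix at the sampled query point. The classification expression is symmetric under transposition, so one elementary estimate controls both sampling steps. The proof needs no approximate eigenvectors, matrix concentration inequalities, iterative methods or inner product estimation.

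## I. Introduction

Quantum algorithms for linear systems [1] raised the hope of exponential speedups in machine learning. An early example is the quantum support vector machine of Patrick Rebentrost, Masoud Mohseni and Seth Lloyd [2]. Such algorithms assume strong access to the data, so it is natural to ask what a classical algorithm can do with comparable access.

In 2018, Ewin Tang [3] answered this question for recommendation systems, using the sampling method of Alan Frieze, Ravi Kannan and Santosh Vempala [4]. Algorithms for low-rank linear systems followed [5], [6]. In 2019, Chen Ding, Tian-Yi Bao and He-Liang Huang [7] treated the LS-SVM. Their proof uses matrix concentration to compare a sampled submatrix with the data, lifts its singular vectors to approximate eigenvectors of the kernel matrix, and shows that these give an approximate inverse. It then accounts for three further randomized estimates.

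Later work offers other routes. Nai-Hui Chia *et al.* [8] obtained an SVM algorithm from a general theorem on singular value transformation. András Gilyén, Zhao Song and Tang [9] solved regression by sparsifying the right-hand side, analyzing stochastic gradient descent, and bounding the coefficients of the resulting implicit solution. Changpeng Shao and Ashley Montanaro [10] used the Kaczmarz iteration. The simplest analysis we know in this line is that of Tyler Chen *et al.* [11], which uses two moment lemmas and an induction over the iterates. It assumes that the system is consistent and that both row norms and column norms can be sampled. Neither assumption is made in [7].

The work closest to ours is by Nadiia Chepurko *et al.* [12]. They solve ridge regression on the same kind of submatrix, and analyze it through leverage scores, subspace embeddings and approximate matrix products. Like [9]–[11], they return an implicit weight vector in the original space. Its inner product with a query point must still be estimated.

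Our observation is that one need not return to the original space. The classification expression equals $y^TX^+x$, where $X$ is the data matrix, $y$ the label vector and $x$ the query point. Transposing $X$ exchanges the roles of $x$ and $y$. If we sample $y$ together with the columns and $x$ together with the rows, the second sampling step is therefore the transpose of the first. One estimate, applied twice, proves the theorem.

That estimate is a version of the sketch-and-solve bound of Sarlós [13] and Drineas *et al.* [14], and rests on the variance calculation of Drineas, Kannan and Mahoney [15]. We prove it in full in Appendix A. Sketching ridge regression in primal or dual form is also known (see [16]), as is estimating an optimal value by solving a sampled subproblem [17]. Our contribution is the reduction of the whole SVM guarantee to two uses of this one estimate.

The algorithm is simplified along with the proof. We keep the sampling in Steps 2–3 of [7, Alg. 3] and replace its Steps 4–8 by one formula and a median. Thus we prove the full guarantee of [7, Theorem 1] for the simplified algorithm, and do not reanalyze the removed steps.

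## II. Preliminary

### A. Notations

All matrices are real.

| Symbol | Meaning |
|---|---|
| $M^T$, $M^+$, $M^{+T}$ | transpose, pseudoinverse, transpose of the pseudoinverse |
| $M_{i,*}$, $M_{*,j}$ | $i$-th row, $j$-th column |
| $\lVert M\rVert$, $\lVert M\rVert_F$ | operator norm, Frobenius norm |
| $\operatorname{range}(M)$ | column space |
| $e_j$ | $j$-th standard basis vector |

### B. Least squares SVM

The training points are the columns of $X=(x_1,\dots,x_m)\in\mathbb R^{n\times m}$, with $m,n\ge2$. Their labels form $y\in\{\pm1\}^m$, so $\|y\|=\sqrt m$. The LS-SVM with linear kernel and no bias solves
$$(X^TX+\gamma^{-1}I)\alpha=y$$
and classifies $x$ by the sign of $x^TX\alpha$. As in [7, Theorem 1], we take $\gamma=\infty$ and $\alpha=(X^TX)^+y$. Finite $\gamma$ is treated in Section VI-B. Since $X(X^TX)^+=X^{+T}$,
$$x^TX\alpha=y^TX^+x=x^T(X^T)^+y. \tag{1}$$

We assume that $X$ has rank $k$, norm $1$ and condition number $\kappa=\|X^+\|$. Hence $1\le\|X\|_F^2\le k$. Upper bounds on $k$ and $\kappa$ may be used in their place throughout.

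### C. The sampling technique

We use the tree data structure and cost model of [7].

- In time $O(\log m)$, we can draw $j$ with probability $\|x_j\|^2/\|X\|_F^2$, locate the tree storing $x_j$, and read $\|x_j\|$, $\|X\|_F$ and $y_j$.
- In time $O(\log n)$, we can read an entry of a located column $x_j$, or draw $i$ with probability $X_{ij}^2/\|x_j\|^2$.
- In time $O(\log n)$, we can read an entry of the query point $x$.

Arithmetic is exact and has unit cost.

**Definition 1** (Sampling matrix). *Let $M\neq0$ and $p_j=\|M_{*,j}\|^2/\|M\|_F^2$. A sampling matrix of size $s$ for $M$ is a random matrix $S$ with $s$ independent columns, each equal to $e_j/\sqrt{sp_j}$ with probability $p_j$.*

Thus $MS$ consists of $s$ rescaled columns of $M$, each of norm $\|M\|_F/\sqrt s$. For every fixed real vector $b$,
$$\|MS\|_F=\|M\|_F,\qquad \mathbb E\|S^Tb\|^2=\sum_{j:\,p_j>0}b_j^2\le\|b\|^2. \tag{2}$$

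### D. The preliminary facts

The following two facts are immediate from the singular value decomposition.

- **(F1)** $\|M^+\|\le K$ if and only if $\|u\|\le K\|M^Tu\|$ for all $u\in\operatorname{range}(M)$.
- **(F2)** The vector $w=M^{+T}b$ lies in $\operatorname{range}(M)$ and satisfies $MM^Tw=Mb$. The residual $b-M^Tw$ is the orthogonal projection of $b$ onto $\ker M$.

Besides Markov's inequality, we use only the following case of Hoeffding's inequality [18].

- **(F3)** If $N$ independent events each have probability at least $2/3$, then more than half of them occur with probability at least $1-e^{-N/18}$.

## III. Quantum-Inspired SVM Algorithm

The algorithm evaluates (1) on a sampled submatrix. The large matrices $S_1$, $S_2$ and $X'$ are stored only through their sampled indices and weights.

---

**Algorithm 1.** LS-SVM on a sampled submatrix.

**Input:** Access to $X$, $y$ and $x$ as in Section II-C, and the parameters $k,\kappa,\epsilon,\eta$.

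**Goal:** Estimate $x^TX\alpha$.

1. **Init:** Set
$$\delta=\frac{\min\{\epsilon,1/\kappa\}}{15},\qquad s=\left\lceil\frac{9(k+1)\|X\|_F^2}{\delta^2}\right\rceil .$$
Let $N$ be the least odd integer greater than $18\ln(2/\eta)$.
2. **Sample columns:** Draw a sampling matrix $S_1$ of size $s$ for $X$. Let $X'=XS_1$ and $y'=S_1^Ty$.
3. **Sample rows:** Draw a sampling matrix $S_2$ of size $s$ for $(X')^T$. Let $X''=S_2^TX'$ and $x'=S_2^Tx$.
4. **Solve:** Calculate $Z=(y')^T(X'')^+x'$.
5. **Repeat:** Run Steps 2–4 independently $N$ times.

**Output:** The median $\tilde Z$ of the $N$ values of $Z$, taken separately for real and imaginary parts.

---

The next theorem is the guarantee of [7, Theorem 1]. Its accuracy is proved in Section IV and its complexity in Section V.

**Theorem 1.** *Let $\epsilon>0$ and $0<\eta<1$, and let $X$ have rank $k$, norm $1$ and condition number $\kappa$. For every nonzero $x\in\mathbb C^n$, with probability greater than $1-\eta$, the output of Algorithm 1 satisfies*
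$$|\tilde Z-x^TX\alpha|<\epsilon\kappa^2\sqrt m\,\|x\|.$$
*The running time is*
$$O\!\left(\left(s\log m+s^2\log n+ks^2\right)\log\frac2\eta\right),\qquad s=O\!\left(k^2\max\{\epsilon^{-2},\kappa^2\}\right). \tag{3}$$
*For all values of the parameters, this is $O(T)$, where $T$ is the time bound of [7, Theorem 1].*

For $x=0$ the output is exact.

## IV. Accuracy

We first split the error of one round into two parts, and then bound each part in a subsection. Suppose that $x$ is real. By (1), $|Z-x^TX\alpha|\le E_1+E_2$, where
$$E_1=\left|\left((y')^T(X')^+-y^TX^+\right)x\right|,\qquad E_2=\left|(y')^T\left((X'')^+x'-(X')^+x\right)\right|.$$
Here $E_1$ comes from sampling the columns and $E_2$ from sampling the rows. We show below that, with probability at least $2/3$,
$$E_1+E_2\le14\,\delta\kappa^2\sqrt m\,\|x\|. \tag{4}$$

This suffices. By (F3), with probability greater than $1-\eta/2$, more than half of the $N$ rounds satisfy (4), and then the median obeys the same error bound. For complex $x$, both $Z$ and $x^TX\alpha$ are linear in $x$ with real coefficients. Apply the real case to $\operatorname{Re}x$ and $\operatorname{Im}x$, and add the squared errors. With probability greater than $1-\eta$,
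$$|\tilde Z-x^TX\alpha|\le14\,\delta\kappa^2\sqrt m\,\|x\|<\epsilon\kappa^2\sqrt m\,\|x\|.$$

Both parts of (4) follow from the next statement, which is proved in Appendix A.

**Theorem 2.** *Let $M\ne0$ have rank at most $k$ and $\|M^+\|\le K$. Let $b$ be a fixed real vector and $0<\delta\le1/(2K)$. If $S$ is a sampling matrix for $M$ of size $s\ge9(k+1)\|M\|_F^2/\delta^2$, then with probability at least $8/9$ both of the following hold:*
$$\|(MS)^+\|\le\sqrt2\,K, \tag{5}$$
$$\|b^TS(MS)^+-b^TM^+\|\le2\delta K^2\|b\|. \tag{6}$$

Inequality (6) says that sampling nearly preserves the least squares solution. Inequality (5) allows us to sample a second time.

### A. Proof of $E_1\le2\delta\kappa^2\sqrt m\,\|x\|$

Apply Theorem 2 with $(M,b,K)=(X,y,\kappa)$. Except with probability $1/9$,
$$\|(X')^+\|\le\sqrt2\,\kappa,\qquad\|(y')^T(X')^+-y^TX^+\|\le2\delta\kappa^2\sqrt m. \tag{7}$$
The Cauchy–Schwarz inequality gives the bound on $E_1$.

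### B. Proof of $E_2\le12\delta\kappa^2\sqrt m\,\|x\|$

Fix any $S_1$ for which (7) holds. The matrix $(X')^T$ has rank at most $k$ and Frobenius norm $\|X\|_F$, and $\delta\le1/(2\sqrt2\kappa)$. So Theorem 2 applies with $(M,b,K)=((X')^T,x,\sqrt2\kappa)$. Since $(X')^TS_2=(X'')^T$, transposing (6) gives, except with conditional probability $1/9$,
$$\|(X'')^+x'-(X')^+x\|\le4\delta\kappa^2\|x\|. \tag{8}$$
By (2) and Markov's inequality, except with probability $1/9$ over $S_1$,
$$\|y'\|\le3\sqrt m. \tag{9}$$
Multiplying (8) and (9) gives the bound on $E_2$.

The probability that any of (7), (8) and (9) fails is at most $1/3$. This proves (4).

## V. Complexity

We bound the cost of Steps 2–3 and of Step 4, and then compare the total with [7].

### A. Sampling of columns and rows

Step 2 draws indices $j_1,\dots,j_s$ with probabilities $p_j=\|x_j\|^2/\|X\|_F^2$, in time $O(s\log m)$. Step 3 must draw indices $i_1,\dots,i_s$ with probabilities
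$$q_i=\frac{\|X'_{i,*}\|^2}{\|X'\|_F^2}=\frac1s\sum_{t=1}^s\frac{X_{ij_t}^2}{\|x_{j_t}\|^2}.$$
As in [4], [7], we do this by choosing $t$ uniformly and then sampling from $x_{j_t}$. We then read the $s^2$ entries $X_{i_aj_t}$, which determine every $q_{i_a}$, and form
$$X''_{at}=\frac{X_{i_aj_t}}{s\sqrt{q_{i_a}p_{j_t}}},\qquad y'_t=\frac{y_{j_t}}{\sqrt{sp_{j_t}}},\qquad x'_a=\frac{e_{i_a}^Tx}{\sqrt{sq_{i_a}}}.$$
The total cost is $O(s\log m+s^2\log n)$.

### B. Calculation of $Z$

The $s\times s$ matrix $X''$ has rank at most $k\le s$. Gaussian elimination therefore stops after at most $k$ pivots. It gives $X''=BC$, where $B$ has full column rank and $C$ has full row rank. Then
$$(X'')^+=C^T(CC^T)^{-1}(B^TB)^{-1}B^T,$$
so Step 4 costs $O(ks^2)$. There are $N=O(\log(2/\eta))$ rounds, and the medians cost $O(N)$. This proves (3).

### C. Comparison with the original bound

The bound $T$ of [7] is a sum of nonnegative terms that includes $r\log_2m+cr\log_2n+r^3$, where
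$$r=\left\lceil\frac{4\log_2(8n/\eta)}{\epsilon'^2}\right\rceil,\qquad c=\left\lceil\frac{4\kappa^2\log_2(8r/\eta)}{\beta^2}\right\rceil .$$
By [7, Eqs. (3)–(5)], the positive parameters $\epsilon'$ and $\beta$ are chosen to satisfy
$$\kappa^2\beta^2+2\kappa\beta+\kappa^2\epsilon'\|X\|_F^2\le\frac1{4k},\qquad\left(2\epsilon'+\beta\|X\|_F^2\right)\|X\|_F^2\kappa^2\le\frac{3\epsilon}{20\kappa k}.$$
Since $\kappa\ge1$ and $\|X\|_F\ge1$, these imply $\epsilon',\beta\le\min\{\epsilon,1/\kappa\}/k$. Hence
$$r,c\ge4k^2\max\{\epsilon^{-2},\kappa^2\}\log_2(8/\eta),$$
and so $Ns=O(\min\{r,c\})$. Therefore (3) is $O(r\log m+cr\log n+r^3)$, which is $O(T)$. This completes the proof of Theorem 1. ∎

## VI. Discussion

### A. The cause of the simplification

In [7] and [12], the row sample serves to approximate the Gram matrix $(X')^TX'$. The solution of the small problem must then be carried back to the original space and paired with $x$. Each of these stages needs its own error analysis.

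In Algorithm 1, each sampling step turns an instance of the problem "evaluate $y^TX^+x$" into a smaller instance of the same problem:
$$(y,X,x)\ \longrightarrow\ (y',X',x)\ \longrightarrow\ (y',X'',x').$$
By (1), the two arrows are the same operation, and the last instance is small enough to solve exactly. The vector $\alpha$ is never formed or approximated. This economy uses the fact that Theorem 1 asks for a single number. The algorithms of [8]–[11] also allow sampling from the solution vector, which we do not address.

### B. LS-SVM with regularization

The same proof covers finite $\gamma$. Put $\lambda=\gamma^{-1}>0$ and
$$M^\sharp=(M^TM+\lambda I)^{-1}M^T=M^T(MM^T+\lambda I)^{-1}.$$
Then $(M^T)^\sharp=(M^\sharp)^T$ and $x^TX\alpha=y^TX^\sharp x$. Replace $(X'')^+$ by $(X'')^\sharp$ in Step 4.

Inequality (5) is unchanged, so it remains to check (6) with $\sharp$ in place of $+$. In the last part of Appendix A, take $w=(M^\sharp)^Tb$ and $w'=((MS)^\sharp)^TS^Tb$. Both lie in $\operatorname{range}(M)$. The residual $\rho=b-M^Tw=\lambda(M^TM+\lambda I)^{-1}b$ lies in $L$ and satisfies $\|\rho\|\le\|b\|$ and $M\rho=\lambda w$. For $u=w'-w$, equation (12) becomes
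$$(MSS^TM^T+\lambda I)u=MSS^T\rho-\lambda w=\Delta\rho.$$
Hence $\|S^TM^Tu\|^2\le u^T\Delta\rho$, and the proof ends as before.

Step 4 now costs $O(s^3)$ by a direct solve. By Section V-C, the total time is still $O(T)$.

## VII. Conclusion

We have proved the accuracy and time guarantee of the quantum-inspired SVM by solving the LS-SVM on a sampled submatrix. The analysis consists of one variance calculation and the normal equations, applied first to the data matrix and then to the transpose of its column sample. It also covers the regularized classifier. We have not tried to optimize the constants or the polynomial in (3).

## Appendix A: Proof of Theorem 2

*Proof.* Let $\Delta=MSS^T-M$. Let $L$ be the span of $b$ and $\operatorname{range}(M^T)$, and let the columns of $Q$ be an orthonormal basis of $L$. Then $\|Q\|_F^2\le k+1$.

The matrix $MSS^TQ$ is the average of $s$ independent copies of a random matrix $Y$ that equals $M_{*,j}Q_{j,*}/p_j$ with probability $p_j$. Columns of $M$ with $p_j=0$ vanish, so $\mathbb EY=MQ$. Therefore
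$$\mathbb E\|\Delta Q\|_F^2\le\frac{\mathbb E\|Y\|_F^2}{s}=\frac1s\sum_{j:\,p_j>0}\frac{\|M_{*,j}\|^2\|Q_{j,*}\|^2}{p_j}\le\frac{(k+1)\|M\|_F^2}{s}\le\frac{\delta^2}9.$$
By Markov's inequality, with probability at least $8/9$ we have $\|\Delta Q\|_F\le\delta$, and hence
$$\|\Delta v\|\le\delta\|v\|\quad\text{for all }v\in L. \tag{10}$$
Assume (10). The rest of the proof is deterministic.

For the first inequality, let $u\in\operatorname{range}(M)$. Then $M^Tu\in L$, and $\|u\|\le K\|M^Tu\|$ by (F1). So
$$\|S^TM^Tu\|^2=\|M^Tu\|^2+u^T\Delta M^Tu\ge(1-\delta K)\|M^Tu\|^2\ge\frac{\|u\|^2}{2K^2}. \tag{11}$$
Since $\operatorname{range}(MS)\subseteq\operatorname{range}(M)$, (F1) gives (5).

For the second inequality, let
$$w=M^{+T}b,\qquad w'=(MS)^{+T}S^Tb,\qquad u=w'-w,\qquad\rho=b-M^Tw\in L.$$
By (F2), we have $u\in\operatorname{range}(M)$, $M\rho=0$, $\|\rho\|\le\|b\|$ and $MSS^TM^Tw'=MSS^Tb$. Hence
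$$MSS^TM^Tu=MSS^T\rho=\Delta\rho. \tag{12}$$
Using (11), (12) and (10) in turn,
$$\frac{\|u\|^2}{2K^2}\le\|S^TM^Tu\|^2=u^T\Delta\rho\le\delta\|u\|\|b\|.$$
Thus $\|u\|\le2\delta K^2\|b\|$, which is (6). ∎
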